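# The value of memory in the multi-period mean-variance portfolio problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean-variance problem is studied for plans whose conditional expected future gain takes at most $M$ values at each date. For i.i.d. returns with one-period Sharpe ratio $s\le 1$, under a density and a boundedness condition, the best squared Sharpe ratio over a sufficiently long horizon $T$ has the exact order $Ts^2(1+sM^2)$. This order is attained by an investor with $M$ memory states.

## 1. Introduction and Summary

An investor trades a bond and $d$ stocks at the dates $t=0,\dots,T$. A self-financing plan $\xi$ produces the discounted gain $G_t(\xi)$. We call
$$W_t(\xi):=E_t[G_T(\xi)-G_t(\xi)]$$
its *forecast* at time $t$. For this summary let the returns be i.i.d., and let $0<s\le1$ be the largest Sharpe ratio available in one period. The globally optimal plan then has the squared Sharpe ratio $(1+s^2)^T-1$ (see [10], [12], [13]). It uses the exact value of the past gain.

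Schäl [12] compares this plan with a locally optimal one, which ignores the past. He shows that its forecasts are deterministic, and that it has the least variance among the plans with the same forecasts ([12], Theorems 5.4 and 5.6). If the deterministic forecasts may be chosen freely, the best squared Sharpe ratio is $Ts^2$. It is attained by the time-consistent plan of [1], [7]. Thus deterministic forecasts turn exponential growth into linear growth.

We ask how much is recovered when the forecast only has to come from a list that is known in advance:
$$\min_\xi Var[G_T(\xi)]\quad\text{subject to}\quad E[G_T(\xi)]=g,\quad\text{each }W_t(\xi)\text{ takes at most }M\text{ values}.\tag{1.1}$$
We write the infimum as $g^2/\Sigma_T(M)$. Problem (1.1) covers every investor who knows the date and summarizes the past in one of $M$ states.

Under a bound on the densities of the standardized portfolio returns (Condition 2.1), we show for all $T$ and $M$ that
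$$\Sigma_T(M)\le C\,\big(Ts^2+M^2\,Ts^3\min\{1,\,Ts^3\}\big).\tag{1.2}$$
This lower bound for the variance needs no independence, only the bound $s$ on the conditional Sharpe ratios.

Conversely, let the standardized return of the mutual fund be bounded and atomless (Condition 2.3), and let $Ts^2\ge C\log 2M$. Then a plan with $M$ memory states shows that
$$\Sigma_T(M)\ge c\,\big(Ts^2+M^2\,Ts^3\min\{1,\,Ts^3/\log 2M\}\big).\tag{1.3}$$
The constants depend only on the bounds in the two conditions, and not on $T,M,s,d$. Under both conditions we therefore have
$$\Sigma_T(M)\asymp Ts^2(1+sM^2)\qquad\text{for }T\ge Cs^{-3}\log 2M.\tag{1.4}$$

With a fourth moment bound in addition, two thresholds appear as $s\to0$. If $M=o(s^{-1/2})$, then $\Sigma_T(M)=(1+o(1))Ts^2$ uniformly in $T$, and (1.4) shows that the order $s^{-1/2}$ is sharp. If the total tradeoff $Ts^2$ tends to $K\in(0,\infty)$, the threshold is $\sqrt T$ instead. Then $\Sigma_T(M)$ tends to the time-consistent value $K$ if $M/\sqrt T\to0$, and to the global value $e^K-1$ if $M/\sqrt T\to\infty$.

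The power $s^3$ has the following source. A plan can do much better than $Ts^2$ only if its forecast absorbs most of each period's gain. This spreads the distribution of the forecast. The spread must vanish by time $T$, and only the risk premium can remove it. Hence most of the risk must be taken in groups of scenarios of probability $O(s)$. Our plan is built accordingly. Most scenarios rest at or near a few points and hold little stock, while a calendar lends the memory to small groups in turn.

We know of no earlier bounds for (1.1) with $1<M<\infty$. The classical rate $M^{-2}$ of quantization (see [9], and [11] for its use in stochastic control) gives only $\Sigma_T(M)\le CTs^2M^2$. Statistical decisions with finite memory and a free clock go back to Cover [6] (see also [2]). The closest results in spirit are the memory bounds for detecting the bias of a coin in [3], [4]. Our measure of spread is a variant of Gini's mean difference, of the rank-dependent type used in [14]. The idea of sweeping mass to the ends of successive intervals is due to Chacon and Walsh [5].

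For horizons below the range in (1.4), we do not close the logarithmic gap between (1.2) and (1.3). The constants have not been optimized.

## 2. The financial market model

We use the arbitrage-free model of [12]. The filtration is $\{\mathcal F_t\}$ with trivial $\mathcal F_0$. The symbols $E_t$ and $Var_t$ refer to regular conditional distributions given $\mathcal F_t$. The discounted prices $\breve S_t^k$, $1\le k\le d$, are positive and square-integrable. A **plan** is an adapted process $\xi$ with $Y_{t+1}:=\xi_t^\top\Delta\breve S_{t+1}\in L^2$. We set
$$G_t:=Y_1+\dots+Y_t,\qquad \mu_t:=E_t[Y_{t+1}],\qquad \sigma_t^2:=Var_t[Y_{t+1}].$$

The **mutual fund** $\lambda_t$ minimizes $E_t[(1-\vartheta^\top\Delta\breve S_{t+1})^2]$ over $\vartheta\in\mathbf R^d$. The minimum is denoted by $1-\kappa_t$. Fix $0<s\le1$ and put $\kappa:=s^2/(1+s^2)$. We always assume $\kappa_t\le\kappa$, which means that
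$$|\mu_t|\le s\,\sigma_t\quad\text{for every plan.}\tag{2.1}$$

Fix also $b\ge1$. The letters $c,C$ denote positive constants that depend only on $b$. Each result states which of the following conditions it uses.

**Condition 2.1.** *For every plan and every $t$, on $\{\sigma_t>0\}$ the conditional law of $Y_{t+1}$ has a density bounded by $b/\sigma_t$.*

**Condition 2.2.** *For every plan and every $t$, $E_t[(Y_{t+1}-\mu_t)^4]\le b^4\sigma_t^4$.*

**Condition 2.3.** *The return vectors $R_{t+1}=(\Delta\breve S^k_{t+1}/\breve S^k_t)_k$ are identically distributed, $R_{t+1}$ is independent of $\mathcal F_t$, and $\kappa_t=\kappa$. The standardized fund return*
$$X_{t+1}:=\lambda_t^\top\Delta\breve S_{t+1}\big/\sqrt{\kappa(1-\kappa)}$$
*has no atoms and satisfies $|X_{t+1}|\le b$.*

Under Condition 2.3, $X_t$ is a fixed linear function of $R_t$ with mean $s$ and variance 1 ([12], (3.9) and Lemma 5.8). For example, let $d=1$ and let $2R_t-s$ be i.i.d. and uniform on $[-\sqrt3,\sqrt3]$. Then all three conditions hold with $b=3$ for every $s\le1$.

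**Definition 2.4.** *A plan is $M$-valued if there are deterministic sets $A_t$ of at most $M$ points with $W_t\in A_t$ a.s. for all $t$. We let $\Sigma_T(M)$ be the supremum, over these plans, of*
$$Sh^2:=E[G_T]^2/Var[G_T]\qquad(0/0:=0).$$
*A plan has $M$ states if the amounts $\xi_t^k\breve S_t^k$ are functions of $(t,z_t)$, where $z_t\in\{1,\dots,M\}$, $z_0=1$, and $z_{t+1}$ is a function of $(t,z_t,R_{t+1})$.*

Under Condition 2.3 a plan with $M$ states is $M$-valued, since $W_t$ is a function of $(t,z_t)$. The plan with $G_T=X_1+\dots+X_T$ has one state and $Sh^2=Ts^2$. Finally, $\min_{a\in\mathbf R} E[(1-aG_T)^2]=1/(1+Sh^2)$, so that
$$1+Sh^2\ge 1/E[(1-G_T)^2].\tag{2.2}$$

## 3. The one-period models

The first lemma describes a discrete variable that closely follows a continuous one. We put
$$w(a):=\max\{1,|a|\}^{3/4}.$$

**Lemma 3.1.** *Let $Z$ have variance $\sigma^2$ and a density bounded by $b/\sigma$. Let $W$ take its values in a finite set $A$, put $e^2:=E[(W-Z)^2]$, and suppose $\sigma>64be$. Let $J$ be the closed interval between the first and third quartiles of $Z$. Then $|J|\ge\sigma/(2b)$, and:*

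(a) $E|W-a|-|E[W]-a|\ge\sigma/(32b)$ *for all* $a\in J$;

(b) $\sigma\le32b\,e\cdot\#(A\cap J)$;

(c) $E[w(W);\,W\in J]\ge c\max_Jw$.

**Proof.** The bound on $|J|$ follows from $P[Z\in J]=1/2$.

a) For $a\in J$ and $u\ge0$ we have $P[\pm(Z-a)>u]\ge1/4-bu/\sigma$. Hence $E[(Z-a)^\pm]\ge\sigma/(32b)$, and so $E[(W-a)^\pm]\ge\sigma/(64b)$. The left side of (a) is twice the smaller of the last two expectations.

b) Let $\mathcal E$ be the event that $|W-Z|\le4e$ and that $Z$ lies in $J$ at distance at least $4e$ from its ends. Then
$$P[\mathcal E]\ge\tfrac12-8be/\sigma-\tfrac1{16}\ge\tfrac5{16}.$$
On $\mathcal E$ we have $W\in J$, so $Z$ is within $4e$ of $A\cap J$. Thus $5/16\le(8be/\sigma)\cdot\#(A\cap J)$.

c) We have $P[|Z|\le\sigma/(8b)]\le1/4$. Removing this event from $\mathcal E$, we see that $W\in J$ and $|W|\ge\sigma/(16b)$ with probability at least $1/16$. By Chebyshev's inequality $|J|\le4\sigma$. So on this event $|a|\le65b|W|$ for all $a\in J$. ∎

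The second lemma is the basic step of our plan. For a point $x$ of a compact interval $I$, let $r(x)$ be the distance to the nearer end, and put
$$V(x):=|I|^{3/2}r(x)^{1/2}.$$
For an integer $q\ge1$, the **$q$-grid** of $I$ consists of the $2q+1$ points with $r(x)=\frac12|I|(i/q)^{4/3}$, $0\le i\le q$. A **step** from $x$ with return $X$ leads to
$$x'=y+\varepsilon,\qquad y:=x-\frac{r(x)}{2b}X.\tag{3.1}$$
Here $x'$ is one of the two grid points next to $y$, chosen at random so that $E[\varepsilon\mid X]=0$. Put $\rho:=1-1/(128b^2)$.

**Lemma 3.2.** *Let $0\le E[X]\le1/(32b)$, $E[X^2]\ge1$ and $|X|\le b$. Then $y,x'\in I$, and:*

(a) $E|x'-a|^{1/2}\le\rho\,r(x)^{1/2}$ *for an end $a$ nearest to $x$; in particular* $E[V(x')]\le\rho V(x)$;

(b) $E[\varepsilon^2]\le V(x)/q^2$.

**Proof.** We have $|y-x|\le r(x)/2$, so $y\in I$.

a) Note that $|y-a|=r(x)(1\pm X/(2b))$, and that $\sqrt{1+u}\le1+u/2-u^2/16$ for $|u|\le1/2$. This gives the claim with $y$ in place of $x'$. Since $|\cdot-a|^{1/2}$ is concave on $I$, it follows for $x'$ as well.

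b) Put $u_i:=(i/q)^{4/3}$, and let $u:=2r(y)/|I|$ lie in $[u_i,u_{i+1}]$. Then
$$E[\varepsilon^2\mid X]=\tfrac14|I|^2(u-u_i)(u_{i+1}-u).$$
For $i=0$ the product of the last two factors is at most $uu_1\le u^{1/2}/q^2$. For $i\ge1$ it is at most
$$\tfrac14(u_{i+1}-u_i)^2\le\tfrac49q^{-2}\big((i+1)/q\big)^{2/3}\le u^{1/2}/q^2.$$
So $E[\varepsilon^2\mid X]\le V(y)/q^2$. By the proof of (a), $E[V(y)]\le V(x)$. ∎

## 4. The lower bound for the variance

Fix an $M$-valued plan with $G_T\ne0$. Put
$$U_t:=E_t[W_{t+1}]=W_t-\mu_t,\qquad e_t^2:=E_t[(Y_{t+1}+W_{t+1}-W_t)^2].$$
The process $G_t+W_t$ is a martingale and $W_T=0$. Therefore
$$v^2:=Var[G_T]=\sum_tE[e_t^2],\qquad\text{and hence}\qquad\sum_tE[e_t]\le\sqrt T\,v.$$
For $M=1$ we have $e_t=\sigma_t$, and (2.1) gives $\Sigma_T(1)\le Ts^2$.

For general $M$ we scale the plan so that
$$s\sum_tE[\sigma_t]=1.\tag{4.1}$$
Then $\sum_tE|\mu_t|\le1$, $E|W_t|\le1$ and $Sh^2\le v^{-2}$. Define a random function and a deterministic measure by
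$$\ell_t(a):=E_t|W_{t+1}-a|-|U_t-a|\ge0,\qquad\nu_t(da):=w(a)\,P[W_{t+1}\in da].$$
The function $\ell_t$ measures how much the forecast spreads across the level $a$ in one period. The total spreading is bounded in two ways.

**Lemma 4.1.** (a) $\sum_tE\int\ell_t\,d\nu_t\le8$. (b) $\sum_tE\int\ell_t(a)\,w(a)^{-2}da\le12$.

**Proof.** a) Let $\varphi$ be the concave function on $[0,1]$ with $\varphi(0)=\varphi(1)=0$ and $-\varphi''(u)=\min\{u,1-u\}^{-3/4}$. Then $|\varphi'|\le4$. For an integrable variable $Z$ with distribution function $F_Z$ put
$$\Gamma(Z):=\int\varphi(F_Z(x))\,dx.$$
This vanishes for constant $Z$, and $|\Gamma(Z)-\Gamma(Z')|\le4E|Z-Z'|$.

Let $F:=F_{W_{t+1}}$, and let $f$ be a primitive of $-\varphi'(F)$. Concavity gives
$$\Gamma(W_{t+1})-\Gamma(U_t)\ge\int\varphi'(F)\,(F-F_{U_t})\,dx=E[f(W_{t+1})-f(U_t)].$$
Up to an affine function,
$$f(x)=\tfrac12\sum_{a\in A_{t+1}}j_a|x-a|,\qquad j_a:=\int_{F(a-)}^{F(a)}-\varphi''(u)\,du.$$
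For $F(a-)<u<F(a)$, Markov's inequality yields
$$\min\{u,1-u\}\le\min\{P[W_{t+1}\le a],\,P[W_{t+1}\ge a]\}\le1/\max\{1,|a|\}.$$
Hence $j_a\ge\nu_t(\{a\})$. It follows that
$$\tfrac12E\int\ell_t\,d\nu_t\le\Gamma(W_{t+1})-\Gamma(U_t)\le\Gamma(W_{t+1})-\Gamma(W_t)+4E|\mu_t|.$$
Now sum over $t$, and use that $W_0$ and $W_T$ are constant.

b) For each $a$ we have $E[\ell_t(a)]\le E|W_{t+1}-a|-E|W_t-a|+E|\mu_t|$. The sum over $t$ is at most $|W_0|+1\le2$. Moreover $\int w^{-2}da=6$. ∎

On $\{\sigma_t>64be_t\}$ we apply Lemma 3.1 conditionally on $\mathcal F_t$, with $Z=W_t-Y_{t+1}$ and $W=W_{t+1}$. This gives an $\mathcal F_t$-measurable interval $J_t$. For $\delta>0$ put
$$\mathcal B_t:=\{\sigma_t>64be_t,\ \nu_t(J_t)\le\delta\},\qquad\mathcal B'_t:=\{\sigma_t>64be_t,\ \nu_t(J_t)>\delta\}.$$

**Lemma 4.2.** *Under Condition 2.1 we have, for every $\delta>0$:*

(a) $\sum_tE[\sigma_t;\mathcal B_t']\le256b/\delta$;

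(b) $\sum_tE[\sigma_t;\mathcal B_t]\le C\min\{(T\delta)^{1/2}Mv,\ (T\delta Mv)^{1/2}\}$.

**Proof.** a) By 3.1(a), $\int\ell_t\,d\nu_t\ge\delta\sigma_t/(32b)$ on $\mathcal B'_t$. Apply 4.1(a).

b) Put $n_t:=\#(A_{t+1}\cap J_t)$ and $\bar w_t:=\max_{J_t}w$. For fixed $a$, consider the points $x$ such that the closed interval between $a$ and $x$ has $\nu_t$-measure at most $\delta$. These points have total $\nu_t$-measure at most $2\delta$. By 3.1(c),
$$c\,E[n_t\bar w_t;\mathcal B_t]\le\sum_{a\in A_{t+1}}E\big[w(W_{t+1});\ \mathcal B_t,\ a\in J_t,\ W_{t+1}\in J_t\big]\le2\delta M.\tag{4.2}$$
Since $n_t\le M$ and $\bar w_t\ge1$, this gives $E[n_t^2;\mathcal B_t]\le C\delta M^2$. By 3.1(b), $\sigma_t\le32b\,n_te_t$ on $\mathcal B_t$. The first bound now follows from the Cauchy–Schwarz inequality.

For the second bound we write, on $\mathcal B_t$,
$$\sigma_t\le C\,(n_t\bar w_t)^{1/2}\,e_t^{1/2}\,(\sigma_t/\bar w_t)^{1/2}.$$
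By 3.1(a) and $|J_t|\ge\sigma_t/(2b)$, we have $(\sigma_t/\bar w_t)^2\le64b^2\int\ell_tw^{-2}da$ there. So 4.1(b) gives $\sum_tE[(\sigma_t/\bar w_t)^2;\mathcal B_t]\le C$. Apply Hölder's inequality with exponents $2,4,4$, and use (4.2). ∎

**Theorem 4.3.** *Under (2.1) and Condition 2.1 we have, for all $T$ and $M$,*
$$\Sigma_T(M)\le C\big(Ts^2+M^2\,Ts^3\min\{1,Ts^3\}\big).$$

**Proof.** Choose $\delta=512bs$. From (4.1) and Lemma 4.2 we obtain
$$1\le64b\,s\sqrt T\,v+\tfrac12+C\min\{(Ts^3)^{1/2}Mv,\ (Ts^3Mv)^{1/2}\}.$$
The first or the last term on the right is at least $1/4$. In either case
$$v^{-1}\le C\big(s\sqrt T+M\min\{(Ts^3)^{1/2},\,Ts^3\}\big).\tag{4.3}$$
Since $Sh^2\le v^{-2}$, the claim follows. ∎

In particular, let Conditions 2.1 and 2.3 hold with $s$ fixed. A plan that achieves a fixed fraction of the global Sharpe ratio then needs $\log M\ge\frac T2\log(1+s^2)-O(\log T)$.

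**Example 4.4.** Condition 2.1 cannot be omitted. Take a binomial market in which a loss has probability $p=1-3\eta$ under $P$, and $p^*=1-\eta$ under the martingale measure. Then $s^2=4\eta/(3p)$, which can be arbitrarily small. Consider the classical doubling plan, which invests until the first win and chooses the stakes so that this win makes the total gain 1. It has two states. We have $1-G_T=(p^*)^{-T}$ after $T$ losses, and $1-G_T=0$ otherwise. By (2.2),
$$1+\Sigma_T(2)\ge\big((p^*)^2/p\big)^T,$$
which grows exponentially in $T$.

## 5. Plans with few states

In this section Condition 2.3 holds. Until the proof of Theorem 5.5 we assume $s\le1/(32b)$ and allow independent randomization in the change of state. Up to that point we use only that the $X_t$ are i.i.d. with $E[X_t]=s$, $E[X_t^2]\ge1$ and $|X_t|\le b$.

Let $N$ be the least power of 2 with $sN\ge2^{40}b$. The plan has two parameters: a power of two $n$ with $2^{13}\le n\le N^{1/3}$, and an integer $m\ge n^{3/2}$. We put
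$$h:=\lceil\log_2m\rceil,\qquad l_k:=n^k\quad(k=0,1,2),\qquad l:=l_2.$$

**The trading rule.** The investor records a shortfall $x_t\ge0$ from a target, with $x_0=0$. Time is divided into *stages* of $L$ periods, where $L$ is the least integer with $16\rho^L\le1/2$. Each stage has a deterministic discrete set of *resting points*. The initial set is $\{0,l,2l,\dots\}$. The closed intervals between consecutive resting points are the *gaps*.

The *age* of a gap is the number of stages since it was created. It is 0 in the first stage of the gap, and infinite for the initial gaps. Put
$$u(I):=\min\{2^{\mathrm{age}(I)},n\},\qquad g(I):=u(I)\,2^{(\min I)/N},\qquad q(I):=\lceil m/g(I)\rceil.$$
If $x_t$ lies in the gap $I$, the investor holds $r(x_t)/(2b)$ units of the standardized fund. The new record $x_{t+1}$ is given by the step (3.1) on the $q(I)$-grid, with rounding error $\varepsilon_{t+1}$. Thus
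$$x_{t+1}=x_t-Y_{t+1}+\varepsilon_{t+1},\qquad E_t[x_{t+1}]=x_t-s\,r(x_t)/(2b).\tag{5.1}$$
The record can neither leave nor cross a point while it is a resting point.

**The calendar.** A *move* splits a gap at its midpoint, or merges two adjacent gaps of equal length. Each move takes place at the start of a stage and uses up that stage. We define services and cycles recursively. A *$k$-service* of a point $a$ begins and ends with $a-l_k,\ a,\ a+l_k$ as consecutive resting points.

- A 0-service removes $a$ and then restores it.
- For $k=1,2$, a $k$-service works in the block $[a-l_k,a+l_k]$. By $2(n-1)$ splits it turns all multiples of $l_{k-1}$ in the block into resting points. It then runs $(n/32)^2$ successive $(k-1)$-cycles on the block. Finally it undoes the splits in reverse order.
- A *$k$-cycle* on an interval gives one $k$-service to each multiple of $l_k$ in the interior. The even multiples are served first, and then the odd ones.

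The 2-cycles are run on $[0,\infty)$. In them, points that are congruent modulo $n^3$ are served simultaneously. Such points have the same parity and disjoint blocks. All other services are successive. Counting stages, a 1-service takes at most $n^3$, a 2-service at most $n^6$, and a 2-cycle at most $n^7$.

Put $\omega:=l^2/N^2$ and $\beta:=11/(1-\rho)$. An *epoch* consists of $\lceil3(2+\beta)/\omega\rceil$ successive 2-cycles. A *raise* consists of $n$ stages without moves, after which $N$ is added to the record. The whole calendar consists of $h$ raises, each followed by an epoch, and then $h$ further epochs. Its length in periods is
$$T_0\le ChN^2n^3.\tag{5.2}$$

**Lemma 5.1.** *Suppose that a $k$-cycle on an interval $H$ starts with the record at $x\in H$. Then the record stays within $4l_k$ of $x$ during the cycle. If $x$ has distance more than $l_k/2$ from the ends of $H$, the expected decrease of the record during the cycle is at least*
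$$\alpha_k:=100\cdot2^{13(2-k)}\,l_k^2/N.$$

**Proof.** In each half of the cycle, the ends of $H$ and all multiples of $l_k$ of one parity remain resting points. So the record moves by at most $2l_k$ in each half.

For the second claim we use induction on $k$. Let $\mathcal D$ be the expected decrease. Since $\alpha_k\le100n^2l_k/N\le l_k/8$, we may assume $\mathcal D\le l_k/8$. Let $a$ be a multiple of $l_k$ nearest to $x$. It lies in the interior of $H$.

For $k=0$, let $\tau_0$ be the date at which $a$ is removed. For $k\ge1$, let $\tau_i$, $0\le i<(n/32)^2$, be the starting dates of the $(k-1)$-cycles in the service of $a$. All these dates are deterministic. The record does not cross $a$ before $\tau_0$. Hence
$$E|x_{\tau_0}-a|=|E[x_{\tau_0}]-a|\le l_k/2+x-E[x_{\tau_0}].$$

Let $k\ge1$, and let $\mathcal E$ be the event that $x_{\tau_0}$ lies in the block of $a$. On $\mathcal E$, each $(k-1)$-cycle of the service moves the record by at most $4l_{k-1}$. The Doob decomposition of the supermartingale $(x_{\tau_i})_i$ gives
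$$E[|x_{\tau_i}-x_{\tau_0}|;\mathcal E]\le4l_{k-1}\sqrt i+E[x_{\tau_0}-x_{\tau_i}].$$
Here $4l_{k-1}\sqrt i\le l_k/8$. Outside $\mathcal E$ we have $|x_{\tau_0}-a|\ge l_k$. Thus for every $k$ and $i$,
$$E[\min\{|x_{\tau_i}-a|,\,l_k\}]\le l_k/2+l_k/8+\mathcal D\le3l_k/4.$$
By Markov's inequality, $|x_{\tau_i}-a|<7l_k/8$ with probability at least $1/7$.

For $k=0$ this event implies $r(x_{\tau_0})>1/8$. So (5.1) gives $\mathcal D\ge s/(112b)\ge\alpha_0$. For $k\ge1$ the induction hypothesis applies on this event to the cycle starting at $\tau_i$. By (5.1), all other contributions to $\mathcal D$ are nonnegative. Therefore
$$\mathcal D\ge\tfrac17(n/32)^2\alpha_{k-1}\ge\alpha_k.\qquad∎$$

Next we show that the record keeps up with the raises. Put $\psi(x):=4^{x/N}$.

**Lemma 5.2.** *At the start of every 2-cycle, $E[\psi(x_t)]\le C$. Moreover $E[x_{T_0}^2]\le CN^2m^{-4}$. The probability that some 2-cycle starts with $x_t>2hN$ is at most $Chm^{-4}$.*

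**Proof.** Put $\theta:=N^{-1}\ln4$ and
$$\chi(x):=\min\{x/l,1\}^{1/2},\qquad\Psi:=\psi-1+\beta\,(l/N)\,\chi.$$
Let a 2-cycle lead from $x$ to $x'$. We claim that
$$E[\Psi(x')]\le\Big(1-\frac{\omega}{2+\beta}\Big)\Psi(x).\tag{5.3}$$
The function $\chi$ is increasing and concave, so $\chi(x_t)$ is a supermartingale during the cycle. We also use $e^u\le1+u+u^2$ for $|u|\le1$.

If $x>l/2$, Lemma 5.1 gives
$$E[\psi(x')]\le\psi(x)\,(1-\theta\alpha_2+16\theta^2l^2)\le(1-100\omega)\,\psi(x).$$
Since $\Psi\le(1+\beta)\psi$, (5.3) follows.

If $x\le l/2$, then $0\le x'\le5l$ and $E[x']\le x$. Hence
$$E[\psi(x')]\le1+\theta x+5\theta^2lx\le\psi(x)+10\,(l/N)\chi(x).$$
In the first period of the cycle $[0,l]$ is a gap, because $l$ is served only in the second half. So 3.2(a) and the supermartingale property give $E[\chi(x')]\le\rho\chi(x)$. Altogether $\Psi$ decreases in the mean by at least $(l/N)\chi(x)$. In this case $\Psi(x)\le(2+\beta)(l/N)\chi(x)$, and (5.3) follows again.

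By (5.3), an epoch multiplies $E[\Psi]$ by at most $1/16$. A raise increases the record by at most $N+l$, so it turns $\Psi$ into at most $8\Psi+C$. Hence $E[\Psi]\le C$ at the start of every 2-cycle. After the last $h$ epochs we have $E[\Psi]\le Cm^{-4}$, and $x^2\le CN^2\Psi(x)$ gives the second claim.

Within an epoch, the values of $\Psi$ at the starts of the 2-cycles form a nonnegative supermartingale. For $x>2hN$ we have $\Psi(x)\ge m^4-1$. The maximal inequality, applied to each of the $2h$ epochs, gives the last claim. ∎

Old gaps have coarse grids. This costs little, because the record approaches the ends of a gap at a geometric rate.

**Lemma 5.3.** $\sum_tE[\varepsilon_t^2]\le ChN^2/m^2$.

**Proof.** In each stage put $\Phi(x):=g(I)^2V(x)$, where $I$ is the gap containing $x$. At resting points $\Phi=0$. Within a stage, Lemma 3.2 gives
$$E_t[\Phi(x_{t+1})]\le\rho\,\Phi(x_t),\qquad E_t[\varepsilon_{t+1}^2]\le\Phi(x_t)/m^2.\tag{5.4}$$
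Between stages, $\Phi$ at the record can change in four ways.

- Adding $N$ multiplies $\Phi$ by 4. Indeed, at that moment the resting points are the multiples of $l$, and every gap has $u=n$.
- If the gap only grows older, $\Phi$ is multiplied by at most 4.
- If the gap is split, $u$ and $V$ do not increase, and $\min I$ increases by at most $l$. So $\Phi$ is multiplied by at most 4.
- If the gap is merged, $g$ does not increase, and its new value satisfies $g^2\le\psi(x)$. If $r(x)$ is unchanged, $V$ is multiplied by $2^{3/2}$. Otherwise $x$ lies in the middle half of the new gap, and then $V(x)\le8r(x)^2$ for the new $V$ and $r$.

In all cases, including an addition followed by a move,
$$\Phi_{\rm new}\le16\,\Phi_{\rm old}+8\psi(x)r(x)^2.$$
The last term is needed only for stages that belong to a 2-cycle. Initially $\Phi=0$. From (5.4) and $16\rho^L\le1/2$ we get
$$\sum_tE[\varepsilon_t^2]\le16L\,m^{-2}\sum_{t\text{ in 2-cycles}}E[\psi(x_t)r(x_t)^2].$$

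Consider a 2-cycle that starts at $x$. By Lemma 5.1, $y_t:=x+4l-x_t$ stays in $[0,8l]$, and $\psi(x_t)\le4\psi(x)$. By (3.1),
$$E_t[y_{t+1}^2]\ge y_t^2+r(x_t)^2/(4b^2).$$
So the conditional expectation of $\sum r(x_t)^2$ over the cycle is at most $256b^2l^2$. By Lemma 5.2, each 2-cycle contributes at most $Cl^2$ to the sum above. There are at most $ChN^2/l^2$ of them. ∎

**Proposition 5.4.** *There is a constant $C_1\ge1$, depending only on $b$, with the following property. If $m\ge C_1n^{3/2}$, some randomized plan with at most $C_1mN/n^3$ states and horizon $T_0\le C_1hN^2n^3$ has $Sh^2\ge hm^2/C_1$.*

**Proof.** Follow the plan above, but stop trading for good as soon as a 2-cycle starts with $x_t>2hN$. Until then the record is at most $(2h+2)N$. As the state we take the grid point produced by the last step, with one extra state for having stopped.

Consider, in any stage, the gaps whose left end lies in $[in^3,(i+1)n^3)$. There are at most $5n$ of them, and at most two have any given finite age. So their values $1/u(I)$ add up to at most $4+5=9$. The number of states is therefore at most
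$$2+2\sum_{0\le i<(2h+2)N/n^3}\big(9m\,2^{-in^3/N}+5n\big)\le C\frac N{n^3}(m+nh)\le C\frac{mN}{n^3}.$$
The last inequality uses $n\le m^{2/3}$. The horizon is bounded by (5.2).

By (5.1), the gain differs from $hN$ by the sum of the rounding errors made before stopping, plus a remainder. If the plan never stops, the remainder is $-x_{T_0}$. If it stops, the remainder is at most $(3h+2)N$ in absolute value. The rounding errors are martingale differences. Lemmas 5.2 and 5.3 therefore give
$$E[(G_{T_0}-hN)^2]\le CN^2\big(hm^{-2}+m^{-4}+h^3m^{-4}\big)\le ChN^2/m^2.$$
This bounds the variance. If $C_1$ is large enough, it also gives $E[G_{T_0}]\ge hN/2$. ∎

**Theorem 5.5.** *Assume Condition 2.3 and $Ts^2\ge C\log2M$ with a sufficiently large $C$. Then there is a plan with $M$ states, without randomization and investing only in the mutual fund and the bond, such that*
$$Sh^2\ge c\,\big(Ts^2+M^2\,Ts^3\min\{1,Ts^3/\log2M\}\big).$$

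**Proof.** First let $s\le1/(32b)$. Choose $n$ as the largest power of 2 with
$$n^3\le\min\{N,\ T/(C_1N^2\log_22M)\}.$$
Since $N\asymp1/s$, the assumption on $T$ ensures $n\ge2^{13}$. Put
$$\Theta:=M^2n^3/N^2\asymp sM^2\min\{1,Ts^3/\log2M\}.$$
We have to achieve $Sh^2\ge cTs^2(1+\Theta)$. If $\Theta<4C_1^4$, the one-state plan does so. Otherwise put
$$m:=\lfloor Mn^3/(C_1N)\rfloor\ge n^{3/2}\sqrt\Theta/(2C_1)\ge C_1n^{3/2}.$$
Since $m\le M$, the plan of 5.4 has $T_0\le T$. It has at most $M$ states. Run it $\lfloor T/T_0\rfloor$ times, resetting the state each time, and hold no stock afterwards. The gains of the runs are i.i.d., so
$$Sh^2\ge\frac T{2T_0}\cdot\frac{hm^2}{C_1}\ge c\,\frac{Tm^2}{N^2n^3}\ge c\,Ts^2\Theta.$$

Now let $s>s_0:=1/(32b)$. We may assume $M\ge2$. Multiply each position by an independent sign with mean $s_0/s$, drawn at the preceding change of state. No sign is needed at time 0, where the position in 5.4 is zero. Storing the sign doubles the number of states. The signed returns have mean $s_0$, second moment at least 1, and absolute value at most $b$. So the first case applies with $s_0$ and $\lfloor M/2\rfloor$. Since $s_0<s\le1$, only the constants change.

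It remains to remove the randomization. We use the theorem of Dvoretzky, Wald and Wolfowitz [8]: given finitely many finite atomless measures and measurable functions $f_1,\dots,f_M\ge0$ with sum 1, there is a measurable partition whose indicator functions have the same integrals as the $f_i$ under each of the measures.

For every date and state, apply this to the transition probabilities as functions of the fund return, with the measures $P[X\in dx]$ and $(x+b)P[X\in dx]$. We obtain non-random transitions with the same values of
$$P[z_{t+1}=z'\mid z_t=z]\qquad\text{and}\qquad E[X_{t+1};\,z_{t+1}=z'\mid z_t=z].$$
These values, the positions and the law of $X$ determine $E[Y_i]$ and $E[Y_iY_j]$ for all $i,j$. So $Sh^2$ is unchanged. ∎

From 4.3 and 5.5 we get the exact order.

**Corollary 5.6.** *Under Conditions 2.1 and 2.3 we have, for all $M\ge1$ and $T\ge Cs^{-3}\log2M$,*
$$c\,Ts^2(1+sM^2)\le\Sigma_T(M)\le C\,Ts^2(1+sM^2).$$
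*The same bounds hold for the supremum over the plans with $M$ states.*

## 6. Two thresholds

Finally we show that a small memory does not even improve the leading constant in $Ts^2$. We return to the notation of Section 4, with the scaling (4.1).

**Lemma 6.1.** *Assume Condition 2.2. Let the events $\mathcal C_t\in\mathcal F_t$ and the number $\Lambda\ge1$ satisfy $\sum_tE[\sigma_t^2;\mathcal C_t]\le\Lambda^2v^2$ and $\sum_tE[\sigma_t]\le\Lambda\sqrt Tv$. Then*
$$\sum_tE[\sigma_t;\mathcal C_t]\le\big(1+3b\Lambda(sM)^{1/6}\big)\sqrt T\,v.$$

**Proof.** Put $Q:=\Lambda\sqrt Tv$, so that $1\le sQ$. Let $D_{t+1}:=W_{t+1}-U_t$. Let $p_t$ be the function $a\mapsto P[W_t=a]$ evaluated at $W_t$. Primes denote an independent copy of the market. Jensen's inequality gives
$$\begin{aligned}E|W_{t+1}-W'_{t+1}|&\ge E|W_t+D_{t+1}-W_t'|-2E|\mu_t|\\&\ge E|W_t-W'_t|+E[p_t|D_{t+1}|]-2E|\mu_t|.\end{aligned}$$
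In the second step it is applied only on $\{W_t\ne W'_t\}$. Summing over $t$, we get $\sum_tE[p_t|D_{t+1}|]\le2sQ$.

We have $P[p_t\le\delta]\le M\delta$ and $E_t[D_{t+1}^2]\le(\sigma_t+e_t)^2$. With $\delta=s(sM)^{-1/3}$, the Cauchy–Schwarz inequality gives
$$\sum_tE[|D_{t+1}|;\mathcal C_t]\le2sQ/\delta+2Q\sqrt{M\delta}=4Q(sM)^{1/3}.$$

Write $Y_{t+1}-\mu_t=(Y_{t+1}+W_{t+1}-W_t)-D_{t+1}$, multiply by $Y_{t+1}-\mu_t$, and take $E_t$. Hölder's inequality and Condition 2.2 give
$$\sigma_t\le e_t+b\,E_t[|D_{t+1}|^{4/3}]^{3/4}\le e_t+b\,\big(E_t|D_{t+1}|\cdot(\sigma_t+e_t)\big)^{1/2}.$$
Integrate over $\mathcal C_t$ and sum over $t$. The claim follows from the Cauchy–Schwarz inequality and $\sum_tE[\sigma_t+e_t]\le2Q$. ∎

**Theorem 6.2.** *Assume (2.1) and Conditions 2.1 and 2.2. If $sM^2\le1$, then for every $T$*
$$\Sigma_T(M)\le Ts^2\big(1+C(sM^2)^{1/6}\big).$$

**Proof.** Put $\eta:=sM^2$. By (4.3), $1\le Cs\sqrt Tv$. So Lemma 6.1 applies to $\mathcal C_t=\{\sigma_t\le64be_t\}$ with $\Lambda=C$. With $\delta=s\eta^{-1/3}$, both sums in Lemma 4.2 are at most $C\eta^{1/3}\sqrt Tv$. Since $sM\le\eta$, we obtain
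$$1=s\sum_tE[\sigma_t]\le(1+C\eta^{1/6})\,s\sqrt T\,v.$$
Now use $Sh^2\le v^{-2}$. ∎

The last result concerns frequent trading over a fixed span of time. It does not need Condition 2.1.

**Theorem 6.3.** *Consider a sequence of markets that satisfy Conditions 2.2 and 2.3 with the same $b$. Let $T\to\infty$ and $Ts^2\to K\in(0,\infty)$.*

(a) *If $M/\sqrt T\to0$, then $\Sigma_T(M)\to K$.*

(b) *If $M/\sqrt T\to\infty$, then $\Sigma_T(M)\to e^K-1$.*

**Proof.** a) Put $a_t:=E[(G_t-E[G_T])^2]$. By (2.1), $2|y\mu_t|\le2s^2y^2+\sigma_t^2/2$ for all $y$. Hence
$$a_{t+1}\ge(1-2s^2)a_t+\tfrac12E[\sigma_t^2].$$
Since $a_T=v^2$, for large $T$ we get $\sum_tE[\sigma_t^2]\le\Lambda^2v^2$ with $\Lambda^2:=2(1-2s^2)^{-T}$. This $\Lambda$ stays bounded, and $sM\to0$. Lemma 6.1 with $\mathcal C_t=\Omega$ gives $\Sigma_T(M)\le(1+o(1))Ts^2$. The one-state plan gives $\Sigma_T(M)\ge Ts^2$.

b) The global optimum $(1+s^2)^T-1$ is an upper bound. For the lower bound we round the globally optimal plan. Choose $\Lambda\to\infty$ with $2\Lambda^2\sqrt T+2\le M$, and put $\delta:=1/(\Lambda\sqrt T)$. Start with $x_0=1$ and hold the portfolio $x_t\lambda_t$. Let
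$$x_{t+1}=x_t(1-\lambda_t^\top\Delta\breve S_{t+1})+\varepsilon_{t+1}$$
be the unbiased random rounding to a neighbouring point of $\delta\mathbf Z$. Stop trading at the first date $\tau$ with $|x_\tau|>\Lambda$. This plan has at most $M$ states, and its randomization can be removed as in 5.5.

For the unstopped recursion, $E[x_T^2]\le(1+s^2)^{-T}+T\delta^2$. Its increments are bounded by $bs|x_t|+\delta$, and their conditional means by $s^2|x_t|$. Thus
$$E_t[1+x_{t+1}^4]\le\big(1+O(1/T)\big)(1+x_t^4).$$
So $E[x_{\tau\wedge T}^4]=O(1)$, and hence $E[x_\tau^2;\tau\le T]=O(\Lambda^{-2})$. Finally,
$$1-G_T=x_{\tau\wedge T}-\sum_{t\le\tau\wedge T}\varepsilon_t,$$
and the sum has second moment at most $T\delta^2=\Lambda^{-2}$. Therefore $\limsup E[(1-G_T)^2]\le e^{-K}$. The claim follows from (2.2). ∎
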